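\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf A short proof of the corrected null limit of a monitoring procedure for causal time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Bardet and Kengne monitor the parameter of a causal process (AR($\infty$), ARCH($\infty$), TARCH($\infty$), ARMA-GARCH, \dots) by comparing quasi-likelihood estimators on all recent windows with a historical estimator. Their main theorem gives the limit of the probability of a false alarm. The formula is incorrect as printed: for every constant boundary it is strictly smaller than the true limit. We give a short and self-contained proof of the corrected theorem, for the same detector, models, moment conditions and boundary functions, and with an unbounded horizon. The proof rests on one quadratic lower bound for the contrast, valid on all windows at once. It uses no earlier asymptotic result on the estimator.

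\medskip
\noindent{\em Keywords:} Sequential change detection; Causal processes; Quasi-maximum likelihood estimator; Page's CUSUM; Uniform linearization.

\section{Introduction}

Since Chu {\it et al.} \cite{CSW}, sequential change detection has often been treated as a test whose level is controlled when the size $n$ of a stable historical sample grows. Bardet and Kengne \cite{BK} built such a test for the following models. Let $\Theta\subset\R^d$ be compact, let $(\xi_t)_{t\in\Z}$ be iid with mean $0$ and variance $1$, and write $\bX_t=(X_t,X_{t-1},\dots)$.

\medskip
\noindent{\bf Class $\mathcal M_\Z(M_\theta,f_\theta)$:} {\it the processes $X$ such that}
\begin{equation}\label{model}
X_t=M_\theta(\bX_{t-1})\,\xi_t+f_\theta(\bX_{t-1}),\qquad t\in\Z .
\end{equation}

\noindent$\mathbf{H_0}$: the observations $X_1,X_2,\dots$ all come from the stationary solution of \eqref{model} with $\theta=\theta_0^*$.

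\medskip
At each time $k>n$, the estimators computed on the windows $\{\ell,\dots,k\}$ are compared with the one computed on $\{1,\dots,n\}$. An alarm is raised at the first time $\tau(n)$ at which a weighted difference crosses a boundary $b$. With $W_d$ a standard Brownian motion in $\R^d$, Theorem 3.1 of \cite{BK} (we always refer to the arXiv version) states that under $H_0$ the probability $P\{\tau(n)<\infty\}$ tends to
\begin{equation}\label{printed}
P\Big\{\sup_{t>1}\,\sup_{1<s<t}\frac{\|W_d(s)-sW_d(1)\|}{t\,b(s)}>1\Big\}.
\end{equation}
The same expression is given for count data by Kengne and Ngongo \cite{KN} and Diop and Kengne \cite{DK}.

This statement is false, as Corollary \ref{cor} below shows. In the proof of \cite[Lemma 6.3]{BK}, the limit of the score summed between times $ns$ and $nt$ is written as $W(t-s)$, whereas it is $W(t)-W(s)$. These have the same law for fixed $(s,t)$, but not as processes, nor jointly with $W(1)$. What we prove is therefore the theorem with the increment restored, under the original assumptions.

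For a constant boundary and $d=1$, the corrected limit is the one obtained by Fremdt \cite{Fr} for the CUSUM of Page \cite{Pa} applied to regression residuals. Kirch and Weber \cite{KW} studied Page's detector for estimating functions. In both papers the parameter is estimated only once. When it is re-estimated on every window, the difficulty is to linearize all the estimators simultaneously, although those on short windows need not be close to $\theta_0^*$. G\"osmann {\it et al.} \cite[Assumption 2.5]{GKD} take a uniform linearization as a hypothesis. In \cite[Lemma 6.2]{BK} it is inferred from results of \cite{BW,BKW} on a single window, which are applied at a data-dependent window and then for all $k$ together. That step needs an additional argument.

The present proof is simpler in two respects. First, a single inequality (Lemma \ref{quad}) bounds the estimation error on any window by the score on that window. It gives at once the consistency and the rate of the estimators on long windows, and the negligibility of short ones. The asymptotic results that \cite{BK} draws from \cite{BW,BKW,Ke} are then not needed, and neither is a minimal window length. Second, the whole half-line is handled by one continuous mapping argument, so there are no separate limit laws to be found and matched for a finite horizon and for the tail. The devices we use are classical: weighted path spaces (M\"uller \cite{Mu}), martingale projections (Hannan \cite{Ha}), the coupling of Wu \cite{Wu}, Glaeser's inequality \cite{Gl}, Pasch--Hausdorff envelopes, and Wald's covering argument \cite{Wa}.

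Section 2 contains the assumptions and the estimator, Section 3 the procedure and the results, and Section 4 the proofs. The study of the alternative in \cite{BK} does not depend on \eqref{printed} and is not revisited.

\section{Assumptions and the quasi-likelihood estimator}

\subsection{Assumptions on the class of models}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathcal K}$ for its supremum over $\theta\in\mathcal K$, $\|\cdot\|_r$ for the $L^r$ norm, $\partial$ for differentiation in $\theta$ and $'$ for transposition. The functions $f_\theta(x)$ and $M_\theta(x)$ are of class $C^2$ in $\theta$. Put $h_\theta=M_\theta^2$, $f^t_\theta=f_\theta(\bX_{t-1})$ and $h^t_\theta=h_\theta(\bX_{t-1})$. The following assumptions are those of \cite{BK}; we need the second and third only at $\theta_0^*$.

\medskip
\noindent{\bf Assumption D:} $h_\theta(x)\ge\underline h>0$ for all $\theta$ and $x$.

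\smallskip
\noindent{\bf Assumption Id:} if $(f^0_\theta,h^0_\theta)=(f^0_{\theta_0^*},h^0_{\theta_0^*})$ a.s., then $\theta=\theta_0^*$.

\smallskip
\noindent{\bf Assumption Var:} the coordinates of $\partial f^0_{\theta_0^*}$, or those of $\partial h^0_{\theta_0^*}$, are linearly independent random variables.

\smallskip
\noindent{\bf Assumption K:} there are $\gamma>2$ and $C<\infty$ such that, for $i=0,1,2$ and $\Psi=f,M$,
$$\|\partial^i\Psi_\theta(0)\|_\Theta<\infty,\qquad
\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_\Theta\le C\sum_{j\ge1}j^{-\gamma}|x_j-y_j| .$$
Alternatively (ARCH-type models), $f_\theta=0$ and this holds for $\Psi=h$ with $|x_j^2-y_j^2|$ in place of $|x_j-y_j|$.

\medskip
We also assume $\theta_0^*\in\overset{\circ}{\Theta}(4)$. All we use of this is that $\theta_0^*$ is interior to $\Theta$, that $\|\xi_0\|_4<\infty$, and that there are $a_j\ge0$ with $\sum_j a_j<1$ for which one of the following holds at $\theta=\theta_0^*$, for all $x,y$:
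\begin{align}
|f_\theta(x)-f_\theta(y)|+\|\xi_0\|_4\,|M_\theta(x)-M_\theta(y)|&\le\sum_{j\ge1}a_j|x_j-y_j|,\label{c1}\\
f_\theta=0\quad\text{and}\quad\|\xi_0\|_4^2\,|h_\theta(x)-h_\theta(y)|&\le\sum_{j\ge1}a_j|x_j^2-y_j^2|.\label{c2}
\end{align}
Then \eqref{model} has a stationary solution with $EX_0^4<\infty$, in which $X_t$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\dots)$; see \cite{DW} and \cite[Proposition 1, Corollary 1]{BW}. We may take $M_{\theta_0^*}>0$. Indeed, a Lipschitz $M_{\theta_0^*}$ has constant sign, which can be moved to $\xi_t$, and in ARCH-type models all our statistics depend only on the $X_t^2$.

\subsection{The quasi-maximum likelihood estimator}

Let
$$q_t(\theta)=\frac{(X_t-f^t_\theta)^2}{h^t_\theta}+\log h^t_\theta ,$$
and let $\hq_t(\theta)$ be the same expression with $X_0,X_{-1},\dots$ replaced by zeros. For a window $T=T_{\ell,k}=\{\ell,\dots,k\}$, the estimator $\hth(T)$ is any measurable minimizer of $\sum_{t\in T}\hq_t$ over $\Theta$. Put $\hth_n=\hth(T_{1,n})$ and
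$$F=E\,\partial^2q_0(\theta_0^*),\quad G=E\,\partial q_0(\theta_0^*)\partial q_0(\theta_0^*)',\quad
\widehat F_n=\frac1n\sum_{t=1}^n\partial^2\hq_t(\hth_n),\quad
\widehat G_n=\frac1n\sum_{t=1}^n\partial\hq_t(\hth_n)\partial\hq_t(\hth_n)'.$$
As in \cite{BK}, the procedure presupposes that $G$ is invertible. By {\bf Var} and \eqref{score} below, this is automatic unless $\xi_0$ takes only two values.

\section{The monitoring procedure and asymptotic results}

\subsection{The monitoring procedure}

The detector of \cite{BK} is
$$\widehat C_{k,\ell}=\sqrt n\,\frac{k-\ell}{k}\,\big\|\widehat G_n^{-1/2}\widehat F_n\big(\hth(T_{\ell,k})-\hth_n\big)\big\| ,$$
with an arbitrary value when $\widehat G_n$ is singular. It is computed for $\ell\in\Pi_{n,k}=\{n-v_n,\dots,k-v_n\}$. We allow any integers $v_n\ge1$ with $v_n/n\to0$. This includes the sequences of \cite{BK}, for which $v_n\to\infty$ and $v_n/\sqrt n\to0$.

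\medskip
\noindent{\bf Assumption B:} the boundary $b$ is continuous and non-increasing on $(0,\infty)$, and $\inf b>0$.

\medskip
\noindent The alarm time is
$$\tau(n)=\inf\big\{k>n:\ \widehat C_{k,\ell}>b((k-\ell)/n)\ \text{for some }\ell\in\Pi_{n,k}\big\}.$$

\subsection{Asymptotic behaviour under the null hypothesis}

\begin{Theo}\label{main}
Suppose that {\bf D}, {\bf Id}, {\bf Var}, {\bf K} and {\bf B} hold, with $\theta_0^*\in\overset{\circ}{\Theta}(4)$. Under $H_0$,
$$\lim_{n\to\infty}P\{\tau(n)<\infty\}
=P\Big\{\sup_{t>1}\,\sup_{1<s<t}\frac{\|W_d(t)-W_d(s)-(t-s)W_d(1)\|}{t\,b(t-s)}>1\Big\}.$$
\end{Theo}

\begin{cor}\label{cor}
If moreover $b\equiv c>0$, then
$$\lim_{n\to\infty}P\{\tau(n)<\infty\}
=P\Big\{\sup_{0<u<v<1}\Big\|W_d(v)-\frac{1-v}{1-u}W_d(u)\Big\|>c\Big\}
>P\Big\{\sup_{0<v<1}\|W_d(v)\|>c\Big\},$$
and the last probability is equal to \eqref{printed}.
\end{cor}

\begin{rem}
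The thresholds tabulated in \cite{BK} are quantiles of $\sup_{0<u<1}f(u)\|W_d(u)\|$ for a weight $f\le1$, so they are too small for an unbounded horizon. For $d=1$ and nominal level $0.05$ the tabulated value is $1.954$. By Corollary \ref{cor} and the reflection principle, the asymptotic level then exceeds $0.10$. The simulated quantile of the correct law is $2.26$ \cite[Table 2]{Fr}.
\end{rem}

\begin{rem}
Expression \eqref{printed} is the correct limit for another rule, which uses one window at each time and stops when $\widehat C_{k,n}>b(k/n)$. Indeed, the double supremum in \eqref{printed} equals $\sup_{t>1}\|W_d(t)-tW_d(1)\|/(t\,b(t))$, and the proof of Theorem \ref{main} applies with $\ell=n$.
\end{rem}

\section{Proofs of the main results}

We translate $\Theta$ so that $\theta_0^*=0$, and fix $\rho>0$ such that $\Theta$ contains the closed ball of radius $2\rho$ about $0$. Let $\cB$ be the closed ball of radius $\rho$. The letter $C$ denotes deterministic constants.

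A window $T$ always has right end $k$ and length $m$, with $1\le m\le k$. For a random array $(A_T)$ indexed by windows, put
$$N_n(A_T)=\sup_{k\ge n}\,\max_{1\le m\le k}\frac{\sqrt n}{k}\,\|A_T\| .$$
The array is {\em negligible} if $N_n(A_T)\to0$ in probability. Finite sums of negligible arrays are negligible, and so is any array bounded by $o(\sqrt k)$ a.s.

Let $\cC$ be the separable Banach space of continuous vector-valued paths on $[0,\infty)$ with $w(0)=0$ and $w(t)/t\to0$ as $t\to\infty$, with norm $\|w\|_\cC=\sup_t\|w(t)\|/(1+t)$. Besides Doob's inequality and the basic theory of weak convergence \cite{Bi}, we use three classical facts.
\begin{itemize}
\item Averages of a stationary ergodic sequence of continuous functions on a compact set converge uniformly to their mean, a.s., if the supremum norm is integrable \cite{RR}.
\item The normalized partial sums of stationary ergodic square-integrable martingale differences $\zeta_t\in\R^p$ converge weakly, on compact intervals, to a Brownian motion with covariance $E\zeta_0\zeta_0'$ (the vector form of \cite[Theorem 23.1]{Bi}).
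\item Wiener measure on $\cC$ charges every non-empty open set \cite{Bog} and is log-concave \cite{Bor}.
\end{itemize}

\paragraph{Elementary bounds.}
Let $\cH$ be the space of sequences with $\|x\|_\cH^2=\sum_{j\ge1}j^{-\gamma}x_j^2<\infty$, and put
$$Y_t=(1+\|\bX_t\|_\cH^2)^{1/2}\in L^4,\qquad Z_t=(1+\xi_t^2)\,Y_{t-1}^2\in L^2 .$$
Then $|X_t|+Y_{t-1}\le CY_t$, and $\max_{t\le k}Y_t=o(k^{1/4})$ a.s. by the Borel--Cantelli lemma. For $i\le2$ we have
\begin{equation}\label{env}
\|\partial^if^t_\theta\|_\Theta\le CY_{t-1},\qquad
\|\partial^ih^t_\theta\|_\Theta\le CY_{t-1}^2,\qquad
\|\partial h^t_\theta/h^t_\theta\|_\cB\le CY_{t-1}.
\end{equation}
The first two bounds follow from {\bf K}. The third is Glaeser's inequality: a step of length $\rho/Y_{t-1}$ from $\theta\in\cB$ against the gradient gives $0\le h^t_\theta-\rho\|\partial h^t_\theta\|/Y_{t-1}+C$ by Taylor's formula, and $h^t_\theta\ge\underline h$.

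Dropping indices, and writing $e=X_t-f$ and $v^{\otimes2}=vv'$, we have
\begin{gather}
\partial q_t(0)=-2\xi_t\frac{\partial f}{\sqrt h}+(1-\xi_t^2)\frac{\partial h}{h},\label{score}\\
\partial^2q_t=\frac2h\Big(\partial f+e\,\frac{\partial h}{h}\Big)^{\otimes2}-\Big(\frac{\partial h}{h}\Big)^{\otimes2}-\frac{2e}{h}\,\partial^2f+\Big(\frac1h-\frac{e^2}{h^2}\Big)\partial^2h .\nonumber
\end{gather}
Thus the $\partial q_t(0)$ are square-integrable martingale differences, and $\|\partial^2q_t\|_\cB\le CY_t^4$. Also, $F$ is the value at $\theta=0$ of $E[2(\partial f)^{\otimes2}/h+(\partial h/h)^{\otimes2}]$, which is positive definite by {\bf Var}. By {\bf Id}, for $\theta\ne0$,
\begin{equation}\label{KL}
E[q_t(\theta)-q_t(0)]=E\Big[\frac{(f^t_\theta-f^t_0)^2}{h^t_\theta}+\frac{h^t_0}{h^t_\theta}-1-\log\frac{h^t_0}{h^t_\theta}\Big]>0 .
\end{equation}

To account for the unobserved past, put
$$\Delta_t=\sum_{j\ge t}j^{-\gamma}(1+X_{t-j}^2)\le t^{-\gamma/2}\sum_{i\ge0}(1+i)^{-\gamma/2}(1+X_{-i}^2).$$
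Since $\gamma>2$, we have $\sum_{t\ge1}Y_t^4\Delta_t<\infty$ a.s. Replacing that past by zeros preserves \eqref{env}, and changes each of $\partial^if$, $\partial^ih$, $1/h$ and $\log h$ by at most $CY_t\Delta_t$. Apart from $\log h$, each term of $\partial^iq_t$ is a product of factors bounded by powers of $Y_t$ of total degree at most $2+2i$. Changing one factor at a time gives $\|\partial^i(\hq_t-q_t)\|_\Theta\le CY_t^{3+2i}\Delta_t$. Hence, a.s.,
\begin{equation}\label{trunc}
D_k:=\sum_{t=1}^k\big(\|\hq_t-q_t\|_\Theta+\|\partial(\hq_t-q_t)\|_\Theta\big)=o(k^{1/4}),
\end{equation}
and the corresponding sum for second derivatives is $o(k^{3/4})$. By the uniform ergodic theorem,
\begin{equation}\label{hess}
\Big\|\sum_{t=1}^k\partial^2\hq_t(\theta)-kF(\theta)\Big\|_\cB=o(k)\quad\text{a.s.},
\end{equation}
where $F(\theta)=E\,\partial^2q_0(\theta)$ is continuous on $\cB$ and $F(0)=F$.

\begin{lem}\label{mart}
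Let $(\zeta_t)$ be stationary ergodic square-integrable martingale differences and $A_T=\sum_{t\in T}\zeta_t$. Let $w_n$ be the polygonal path with $w_n(j/n)=n^{-1/2}\sum_{t=1}^j\zeta_t$. Then:
\begin{enumerate}
\item[(i)] $E\,N_n(A_T)\le20\|\zeta_0\|_2$, and $w_n$ converges weakly in $\cC$ to a Brownian motion with covariance $E\zeta_0\zeta_0'$;
\item[(ii)] $\lim_{\delta\to0}\limsup_nP\{N_n(A_T\one_{m\le\delta k})>\varepsilon\}=0$ for every $\varepsilon>0$;
\item[(iii)] $(\|A_T\|-\eta m)_+$ is negligible for every $\eta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Doob's inequality on the ranges $2^iJ\le k<2^{i+1}J$ gives
$$E\sup_{k\ge J}\frac1k\max_{j\le k}\Big\|\sum_{t=1}^j\zeta_t\Big\|
\le\sum_{i\ge0}\frac{2\sqrt{2^{i+1}J}}{2^iJ}\,\|\zeta_0\|_2\le\frac{10\|\zeta_0\|_2}{\sqrt J}.$$
With $J=n$ we get the bound in (i). With $J=Ln$ we get $E\sup_{t\ge L}\|w_n(t)\|/t\le10\|\zeta_0\|_2/\sqrt L$ for all $n$. Thus $w_n\in\cC$ a.s., and weak convergence on compact intervals extends to $\cC$.

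The variable in (ii) is at most $\omega_\delta(w_n)$, where
$$\omega_\delta(w)=\sup\{\|w(t)-w(s)\|/t:\ t\ge1,\ (1-\delta)t\le s\le t\}.$$
This functional is continuous on $\cC$, and $\omega_\delta(w)\to0$ as $\delta\to0$ for each $w\in\cC$. So (ii) follows from (i). Finally, (iii) follows from (i), (ii) and
\[N_n\big((\|A_T\|-\eta m)_+\big)\le N_n(A_T\one_{m\le\delta k})+\big(N_n(A_T)-\eta\delta\sqrt n\big)_+ .\qedhere\]
\end{proof}

\begin{lem}\label{lln}
Let $U_t=g(\bX_t)+\lambda Z_t$, where $g:\cH\to\R$ is Lipschitz and $\lambda\in\R$. For every $\eta>0$ there is a negligible array $R_T\ge0$ such that, a.s., for all windows,
$$\sum_{t\in T}U_t\ge(EU_0-\eta)\,m-R_T .$$
\end{lem}

\begin{proof}
A star indicates that $\xi_0$ has been replaced by an independent copy. Put $\kappa_t=\|X_t-X_t^*\|_4$ under \eqref{c1}, and $\kappa_t=\|X_t^2-X_t^{*2}\|_2$ under \eqref{c2}. Then $\kappa_t=0$ for $t<0$. For $t\ge1$ we have $\kappa_t\le\sum_ja_j\kappa_{t-j}$, because $\xi_t$ is independent of both pasts. Summing over $t\le J$ and letting $J\to\infty$ gives $\sum_t\kappa_t\le\kappa_0/(1-\sum_ja_j)$. For $t\ge1$,
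$$\|X_t-X_t^*\|_2+\|X_t^2-X_t^{*2}\|_2\le C\kappa_t ,$$
by H\"older's inequality in the first case, and because the square root is Lipschitz on $[\underline h,\infty)$ in the second. Moreover, for $t\ge1$,
$$\|U_t-U_t^*\|_2\le C\sum_{j\ge1}\Big(j^{-\gamma/2}\|X_{t+1-j}-X^*_{t+1-j}\|_2+j^{-\gamma}\|X_{t-j}^2-X_{t-j}^{*2}\|_2\Big).$$
Hence $\sum_{t\ge0}\|U_t-U_t^*\|_2<\infty$.

Let $\cF_t=\sigma(\xi_s,\,s\le t)$ and $\zeta_t^{(j)}=E[U_t|\cF_{t-j}]-E[U_t|\cF_{t-j-1}]$, so that $U_t-EU_0=\sum_{j\ge0}\zeta_t^{(j)}$. For each $j$ the $\zeta^{(j)}_t$ are stationary ergodic martingale differences. Since $\zeta^{(j)}_j=E[U_j-U_j^*|\cF_0]$, we have $\sum_j\|\zeta_0^{(j)}\|_2<\infty$. The required inequality holds with
$$R_T=\sum_{j\ge0}\Big(\Big|\sum_{t\in T}\zeta_t^{(j)}\Big|-2^{-j-1}\eta m\Big)_+ .$$
By Lemma \ref{mart}, each term is negligible, and the terms with $j>J$ contribute at most $20\sum_{j>J}\|\zeta_0^{(j)}\|_2$ to $E\,N_n(R_T)$, for every $n$. So $R_T$ is negligible.
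\end{proof}

From now on $S_T=\sum_{t\in T}\partial q_t(0)$, and $w_n$ is the polygonal path of these scores. The next lemma is the key step. Only a lower bound on the contrast is needed, and this is why four moments suffice.

\begin{lem}\label{quad}
There are $c_0>0$ and a negligible array $R_T\ge0$ such that, a.s., for all windows and all $\theta\in\Theta$,
$$\sum_{t\in T}\big(q_t(\theta)-q_t(0)\big)\ge\theta'S_T+(c_0m-R_T)\,\|\theta\|^2 .$$
\end{lem}

\begin{proof}
{\bf Step 1.} Put $a=\xi_t/\sqrt{h^t_0}$ and $\psi(\theta)=2a(X_t-f^t_\theta)-a^2h^t_\theta+\log h^t_\theta$. The difference
$$q_t(\theta)-\psi(\theta)=(X_t-f^t_\theta-ah^t_\theta)^2/h^t_\theta$$
is non-negative, and it vanishes at $0$ together with its gradient. By \eqref{env}, $|X_t-f^t_\theta|\le C(1+|\xi_t|)Y_{t-1}$ and
$\|\psi\|_\Theta+\|\partial\psi(0)\|+\|\partial^2\psi\|_\cB\le CZ_t$.
Using Taylor's formula for $\psi$ on $\cB$, and $\|\theta\|\ge\rho$ outside $\cB$, we obtain a constant $C_0$ with
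\begin{equation}\label{semi}
q_t(\theta)-q_t(0)-\theta'\partial q_t(0)\ge-C_0Z_t\|\theta\|^2,\qquad\theta\in\Theta .
\end{equation}
As $\xi_t=(X_t-f^t_0)/\sqrt{h^t_0}$, we can write $Z_t=Z(\bX_t)$ with $Z$ continuous on $\cH$. The argument just given is deterministic, so \eqref{semi} holds for every value of $\bX_t$ in $\cH$.

\smallskip
\noindent{\bf Step 2.} We use polar coordinates. On the compact set $\cP=\{p=(z,u):z\ge0,\ \|u\|=1,\ zu\in\Theta\}$, define
$$r(p,\bX_t)=\frac{q_t(zu)-q_t(0)-zu'\partial q_t(0)}{z^2}\quad(z>0),\qquad
r(p,\bX_t)=\tfrac12u'\partial^2q_t(0)u\quad(z=0).$$
By {\bf K}, {\bf D} and Taylor's formula, $r$ is continuous on $\cP\times\cH$. By \eqref{KL} and the positivity of $F$, we have $E\,r(p,\bX_0)>0$ for every $p$. By \eqref{semi}, $\phi=r+C_0Z$ is non-negative. Hence the envelopes
$$\phi_L(p,x)=\inf_{(\tilde p,\tilde x)\in\cP\times\cH}\big\{\phi(\tilde p,\tilde x)+L\|p-\tilde p\|+L\|x-\tilde x\|_\cH\big\}$$
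are non-negative and $L$-Lipschitz, and they increase to $\phi$ as $L\to\infty$.

Fix $p$. By monotone convergence there is an $L$ for which $U_t=\phi_L(p,\bX_t)-C_0Z_t$ has a positive mean, say $3\eta$. If $\|\tilde p-p\|<\eta/L$, then $r(\tilde p,\bX_t)\ge U_t-\eta$. Lemma \ref{lln} therefore gives
$$\sum_{t\in T}r(\tilde p,\bX_t)\ge\eta m-R_T$$
for all such $\tilde p$, with one negligible array $R_T\ge0$. Cover $\cP$ by finitely many of these neighbourhoods, take the smallest $\eta$ as $c_0$, and add the arrays.
\end{proof}

\begin{lem}\label{lin}
The array $mF\hth(T)+S_T$ is negligible.
\end{lem}

\begin{proof}
The values of $\sum_{t\in T}(\hq_t-q_t)$ at $\theta$ and at $0$ differ by at most $CD_k\|\theta\|$. This follows from the mean value theorem on $\cB$, and from $\|\theta\|\ge\rho$ elsewhere. Since $\hth(T)$ minimizes $\sum_{t\in T}\hq_t$, Lemma \ref{quad} gives
$$0\ge-(\|S_T\|+CD_k)\,\|\hth(T)\|+(c_0m-R_T)\,\|\hth(T)\|^2 .$$
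As $\Theta$ is bounded, it follows that on every window
\begin{equation}\label{apriori}
m\|\hth(T)\|\le C\big(\|S_T\|+D_k+R_T\big).
\end{equation}
Here $D_k$ and $R_T$ are negligible. By \eqref{apriori} and Lemma \ref{mart}(ii), the windows with $m\le\delta k$ contribute arbitrarily little to $N_n(mF\hth(T)+S_T)$, in probability, when $\delta$ is small and $n$ is large.

It remains to treat the windows with $k\ge n$ and $m>\delta k$, for fixed $\delta$. By \eqref{apriori} and Lemma \ref{mart}(i), $N_n(m\hth(T))=O_P(1)$. On these windows, therefore,
$$\|\hth(T)\|\le N_n(m\hth(T))/(\delta\sqrt n)=o_P(1).$$
With probability tending to one, all these estimators lie in $\cB$ and satisfy the first-order condition
$$0=\sum_{t\in T}\partial\hq_t(0)+mF_T\hth(T),\qquad F_T=\int_0^1\frac1m\sum_{t\in T}\partial^2\hq_t\big(z\hth(T)\big)\,dz .$$
A sum over $T$ is a difference of two sums starting at $1$, and $m>\delta k$. So \eqref{hess} shows that $F_T\to F$ in probability, uniformly over these windows. The lemma follows from
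$\|mF\hth(T)+S_T\|\le D_k+\|F_T-F\|\,m\|\hth(T)\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
{\bf Step 1.} Lemma \ref{lin} covers the window $T_{1,n}$, so $\sqrt nF\hth_n=-w_n(1)+o_P(1)=O_P(1)$. Then $\widehat F_n\to F$ in probability by \eqref{hess}. On the event $\{\hth_n\in\cB\}$,
$$\frac1n\sum_{t=1}^n\|\partial\hq_t(\hth_n)-\partial q_t(0)\|^2
\le\frac{2D_n^2}{n}+C\,n\|\hth_n\|^2\cdot\frac{\max_{t\le n}Y_t^4}{n}\cdot\frac1n\sum_{t=1}^nY_t^4=o_P(1).$$
By the Cauchy--Schwarz inequality and the ergodic theorem, $\widehat G_n\to G$ in probability.

For $w\in\cC$, $t\ge1$ and $0\le s\le t$, put
$$\Phi w(s,t)=\frac{w(t)-w(s)-(t-s)w(1)}{t}.$$
This function is bounded by $6\|w\|_\cC$. It is uniformly continuous, because $(w(t)-w(s))/t\to0$ as $t\to\infty$, uniformly in $s\le t$. Replacing $k-\ell$ by $m=k-\ell+1$ changes the detector by $O_P(n^{-1/2})$ uniformly, since $\Theta$ is bounded. Lemma \ref{lin} now gives
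\begin{equation}\label{approx}
\sup_{k>n}\,\max_{1\le\ell\le k}\Big|\widehat C_{k,\ell}-\Big\|\Phi\widetilde w_n\Big(\frac{\ell-1}{n},\frac kn\Big)\Big\|\Big|=o_P(1),
\end{equation}
where $\widetilde w_n=G^{-1/2}w_n$. By Lemma \ref{mart}(i), $\widetilde w_n$ converges weakly to $W_d$ in $\cC$.

\smallskip
\noindent{\bf Step 2.} By {\bf B}, $\beta=1/b$ extends to a bounded and uniformly continuous function on $[0,\infty)$. Consider the seminorms
$$\Lambda_n(w)=\sup_{k>n}\,\max_{\ell\in\Pi_{n,k}}\beta\Big(\frac{k-\ell}{n}\Big)\Big\|\Phi w\Big(\frac{\ell-1}{n},\frac kn\Big)\Big\|,\qquad
\Lambda(w)=\sup_{1\le s\le t}\beta(t-s)\,\|\Phi w(s,t)\| .$$
The grid in $\Lambda_n$ is at Hausdorff distance $O(v_n/n)$ from $\{1\le s\le t\}$. Hence $\Lambda_n(w)\to\Lambda(w)$ for each $w$. All these seminorms are bounded by $C\|w\|_\cC$, so the convergence is uniform on compact subsets of $\cC$. By tightness, the continuous mapping theorem and \eqref{approx},
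$$\sup_{k>n}\,\max_{\ell\in\Pi_{n,k}}\frac{\widehat C_{k,\ell}}{b((k-\ell)/n)}\ \xrightarrow[n\to\infty]{\mathcal D}\ \Lambda(W_d).$$
The left side exceeds $1$ exactly when $\tau(n)<\infty$. Finally, since $\Lambda$ is a continuous seminorm, the function $x\mapsto P\{\Lambda(W_d)\le x\}$ is positive and log-concave on $(0,\infty)$. It is therefore continuous at $1$, and the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Put $V(w)=\sup_{1\le s\le t}\|\Phi w(s,t)\|$ and $V_0(w)=\sup_{t\ge1}\|\Phi w(1,t)\|$, so that $V_0\le V$. The limit in Theorem \ref{main} is $P\{V(W_d)>c\}$, while \eqref{printed} equals $P\{V_0(W_d)>c\}$. For $t\ge1$, the centered Gaussian processes $W_d(t)-tW_d(1)$ and $tW_d(1-1/t)$ have the same covariance. The substitution $u=1-1/s$, $v=1-1/t$ then gives the two expressions in the corollary.

For the strict inequality, consider the path along one coordinate axis which takes the values $0,\,0,\,-3c/2,\,2c,\,0$ at the times $0,1,2,3,4$, is linear in between, and vanishes afterwards. It has $V_0=3c/4$ and $V\ge7c/6$. Hence the open set $\{V_0<c<V\}\subset\cC$ is not empty, and it has positive Wiener measure.
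\end{proof}

\end{document}
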